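# What a Repeated Pair Can Miss: Optimal Epsilon Factors for Adaptive Composition, up to a Constant Factor in Delta

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lower bounds for multi-epoch private training usually repeat one attainable pair of output laws. An analyst may instead change the pair between epochs, and may choose it from earlier releases. We determine how much each freedom can add to epsilon, up to a constant factor in delta, when each epoch draws on a family of pairs fixed in advance. If all nonadaptive choices are $(\varepsilon,\delta)$-private, then every adaptive analyst is $((1+\gamma)\varepsilon,C_\gamma\delta)$-private, for any $\gamma>0$. The constant is large, but it depends on $\gamma$ alone. If $E$ epochs share one family and only repetitions of a single member are known to be private, epsilon needs a further factor $c_E$. This factor comes from Sylvester's sequence. It equals 2.1 at five epochs, increases to $2.69103\ldots$, and is optimal over general families for every $E$. For reshuffled Gaussian training, repeating one randomized one-epoch analyst avoids the further factor. With at least two batches and two epochs, we also give a single analyst that exceeds the repeated pair of Chua et al. at every real epsilon.

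## I. INTRODUCTION

The simplest attack on a long training run is to design an attack on one epoch and use it every time. For shuffled training with $T$ batches and noise multiplier $\sigma$, Chua et al. [2], [3] repeat the pair

$$P_T=\frac1T\sum_{j=1}^T N(2e_j,\sigma^2I_T),\qquad Q_T=\frac1T\sum_{j=1}^T N(e_j,\sigma^2I_T).\tag{1}$$

The certified brackets of [1] take their lower endpoints from this repetition. That work also improves on (1) by a query that reacts to earlier answers, and the reaction depends on the tested $\varepsilon$. In a long run, the threshold that matters in an epoch is $\varepsilon$ minus the privacy loss collected so far. The best pair for an epoch can therefore depend on all earlier epochs.

This leads to a question about the method behind the lower endpoints. Suppose that the best possible pair is repeated. How much privacy loss can the repetition miss?

We answer the question for arbitrary families of pairs fixed in advance. Write $\delta_{\rm rep}$, $\delta_{\rm fix}$ and $\delta_{\rm ad}$ for the worst privacy curves of a repeated pair, a prearranged sequence of pairs and an adaptive analyst. For every $\gamma>0$ and $\varepsilon\ge0$,

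$$\delta_{\rm ad}((1+\gamma)\varepsilon)\le C_\gamma\,\delta_{\rm fix}(\varepsilon),\tag{2}$$

$$\delta_{\rm ad}((1+\gamma)c_E\,\varepsilon)\le C'_\gamma\,\delta_{\rm rep}(\varepsilon),\tag{3}$$

where (3) assumes that the $E$ epochs share one family. The constants depend only on $\gamma$. Table I lists the factors $c_E$, none of which can be lowered.

**TABLE I.** The optimal epsilon factor for a repeated pair.

| Epochs $E$ | 1 | 2 | 3 | 5 | 10 | 20 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $c_E$ | 1 | 3/2 | 11/6 | 21/10 | 71/30 | 151/60 | 2.69103… |

On this scale, feedback contributes almost nothing, while variety among the pairs can contribute a factor near 2.69. Independent coins supply that variety. For reshuffled training, the search for a worst analyst thus reduces, within the slack of (2), to a search over randomized one-epoch programs.

Section III gives the model and the theorems. Section IV reduces them to tail bounds for the privacy loss. Section V replaces feedback by a random schedule, and Section VI derives $c_E$. The Appendix improves on the repetition of (1) at all thresholds at once.

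## II. RELATED WORK AND CONTRIBUTION

When one member of a common family dominates all the others, the three curves coincide by the standard composition theorems [4], [5]. Without such a member they can separate. Lebeda et al. [6] show that a worst dataset pair for one step need not remain worst under composition. Dong, Durfee, and Rogers [7] prove that $\delta_{\rm fix}=\delta_{\rm rep}$ for bounded-range mechanisms with a common parameter, and that $\delta_{\rm ad}$ can be strictly larger. These results do not bound the gaps for general families.

The strongest general bound that we found in the literature comes from privacy filters. Regehr et al. [8] and Tran et al. [9] study analysts whose chosen pairs have an $(\varepsilon,\delta)$-private product along every path. For symmetric pairs, [8] proves $(\chi(\varepsilon+1),\chi\delta)$-privacy with $\chi=O_{\varepsilon,\delta}(\log E)$. That bound applies to our model. For families fixed in advance, (2) removes the dependence on $E$, the additive term and the symmetry assumption, and it brings the epsilon factor arbitrarily close to one. We do not treat filters.

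Other work shows that feedback has limited value in testing. Hayashi [10] proves this for the asymptotic error exponents of two fixed classical channels. Kazemi, Pensia, and Jog [11] prove it for the sample complexity of distributed testing, up to constants. Hitczenko [12] compares moments of adapted and conditionally independent sums up to a universal factor. Our comparison holds at each finite horizon and each threshold, with optimal epsilon factors.

Several tools below are classical: exponential tilting, the restart argument of Hoffmann-Jørgensen [13], and the separation of large and small summands [14]. The number $1.69103\ldots$ is the harmonic bin-packing constant of Lee and Lee [15], which also governs a knapsack heuristic [16]. Lemma 9 is the packing argument behind it, included for completeness. The contributions are the two comparison theorems, their optimality, and the analyst in the Appendix, which builds on the reflection inequality of [1].

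## III. MODEL AND MAIN GUARANTEES

A pair $A=(P,Q)$ consists of two probability laws. Its loss is $X=\log(dP/dQ)\in(-\infty,\infty]$. Probabilities and expectations refer to $P$ unless marked otherwise. The hockey-stick divergence is

$$H_\varepsilon(A)=\sup_\Gamma\{P(\Gamma)-e^\varepsilon Q(\Gamma)\}=\mathbb E(1-e^{\varepsilon-X})_+ .$$

It is nonincreasing and 1-Lipschitz in $\varepsilon$. Since $\mathbb Ee^{-X}\le1$, every loss satisfies $\mathbb P(X<-L)\le e^{-L}$ and $\mathbb EX\ge0$.

Fix nonempty families $\mathcal F_1,\dots,\mathcal F_E$ of pairs. In epoch $t$, an analyst measurably selects $A_t\in\mathcal F_t$ from the earlier outputs and its own coins. It then receives an output of $A_t$. The coins are independent of the hypothesis and belong to the transcript. The transcript has loss $S=\sum_tX_t$, where $X_t$, given the past, has the loss law of $A_t$.

Let $\delta_{\rm ad}(\varepsilon)$ be the supremum of the transcript's $H_\varepsilon$ over all analysts, and put

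$$\delta_{\rm fix}(\varepsilon)=\sup_{A_t\in\mathcal F_t}H_\varepsilon(A_1\otimes\cdots\otimes A_E),\qquad \delta_{\rm rep}(\varepsilon)=\sup_{A\in\mathcal F}H_\varepsilon(A^{\otimes E}).$$

The last curve is defined when all $\mathcal F_t$ equal one family $\mathcal F$. A *labeled mixture* selects one of finitely many pairs by an independent coin, and releases the coin with the output. A family is *convex* if it is closed under labeled mixtures.

**Theorem 1 (Feedback).** *For $0<\gamma\le1/2$ there is a constant $C_\gamma=\exp(O(\gamma^{-2}\log(1/\gamma)))$ such that (2) holds for all $E$, all families and all $\varepsilon\ge0$. If the epochs share one convex family, then $\delta_{\rm rep}$ may replace $\delta_{\rm fix}$.*

*Already for $E=2$, any constant valid in (2) is at least $1/\gamma-1$, and no constant is valid at $\gamma=0$.*

Let $a_1=1$ and $a_{i+1}=a_i(a_i+1)$. The numbers $a_i+1=2,3,7,43,\dots$ form Sylvester's sequence. Define

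$$c_E=1+\sum_{i\ge1}\Big(\frac1{a_i}-\frac1E\Big)_+,\qquad c_\infty=1+\sum_{i\ge1}\frac1{a_i}=2.69103\ldots$$

**Theorem 2 (Repetition).** *For $\gamma>0$ there is a constant $C'_\gamma$ such that (3) holds for all $E$, every common family and all $\varepsilon\ge0$.*

*Conversely, fix $E$, $\varepsilon>0$ and $0\le c<c_E$. No constant $C$ gives $\delta_{\rm fix}(c\varepsilon)\le C\delta_{\rm rep}(\varepsilon)$ for all finite families of two-outcome pairs.*

Exchanging $P$ and $Q$ throughout gives the same bounds for the reverse divergences. In the optimality examples, the reverse divergences of the benchmark vanish. Both theorems therefore hold for two-sided privacy curves as well.

Consider now the mechanism of [1]. Each epoch splits $bT$ items into $T$ equal batches by a fresh uniform permutation. Each step releases the batch sum of an adaptive query of norm at most one, plus Gaussian noise of standard deviation $\sigma$. A neighboring input zeroes out one item.

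Let $\varepsilon^*(\delta)$ be the worst two-sided epsilon over $E$ epochs. Let $\varepsilon^\circ(\delta)$ be the same quantity for analysts that run one randomized program afresh in every epoch. Such a program may adapt within an epoch, but it remembers nothing of earlier epochs.

**Corollary 3 (Reshuffled training).** *For all $b,T,\sigma,E$, all $\delta>0$ and $0<\gamma\le1/2$,*
$$\varepsilon^\circ(\delta)\le\varepsilon^*(\delta)\le(1+\gamma)\,\varepsilon^\circ(\delta/C_\gamma).$$

*Proof.* The first inequality restricts the analyst. For the second, fix the neighboring inputs and let $\mathcal F$ consist of the one-epoch pairs of all randomized programs. This family is convex. It contains every conditional epoch pair because the permutations are fresh. Apply Theorem 1 in both directions. ∎

## IV. FROM LOSS TAILS TO DIVERGENCES

Tail probabilities of the loss are easier to compare than divergences. At small $\varepsilon$, however, a tail can exceed the corresponding divergence by a factor of order $1/\varepsilon$. This section shows that a tail comparison still suffices.

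### A. The power of a pair

Define the *power* of $A$ at level $x$ by

$$\pi_x(A)=\sup\{\mathbb E_P\varphi:\ 0\le\varphi\le1,\ \mathbb E_Q\varphi\le e^{-x}\mathbb E_P\varphi\}.$$

It is nonincreasing in $x$ and equals one for $x\le0$. Postprocessing cannot increase it. A labeled mixture has at least the average power of its components, since the test may depend on the label. Threshold tests, product tests and the definition of $H_\varepsilon$ give, respectively,

$$\pi_x(A)\ge\mathbb P(X\ge x),\qquad \pi_{x+y}(A\otimes B)\ge\pi_x(A)\pi_y(B),\qquad H_\varepsilon(A)\ge(1-e^{\varepsilon-x})\pi_x(A).\tag{4}$$

### B. Collecting rare losses

Independent opportunities for a large loss add up, at a small cost in the level.

**Lemma 4.** *Let $0<\eta\le1/2$ and $x\ge0$. Let $A$ be a finite product of pairs $A_t$ with losses $X_t$, and put $p_t=\mathbb P(X_t\ge x)$. Then*
$$\pi_{(1-\eta)x}(A)\ge(1-\eta)\min\Big\{\eta,\sum_tp_t\Big\}.$$
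*If $\sum_tp_t\le\eta$, then also $H_{(1-\eta)x}(A)\ge(1-\eta)\sum_tH_x(A_t)$.*

*Proof.* Put $g(p)=1-\prod_t(1-p_t)$. On nonnegative vectors with sum at most $\eta$, its partial derivatives lie in $[1-\eta,1]$. Hence $(1-\eta)\sum p_t\le g(p)\le\sum p_t$. For $p\ne0$ and $0<z\le1$, the derivative of $\log g(zp)$ in $\log z$ is therefore at least $1-\eta$. Integration gives

$$g(e^{-x}p)\le e^{-(1-\eta)x}g(p).\tag{5}$$

Thin the events $\{X_t\ge x\}$ by independent coins until their probabilities sum to $\min\{\eta,\sum p_t\}$. Accept when at least one occurs. Each event is at most $e^{-x}$ times as likely under $Q$ as under $P$, so (5) proves the first claim.

For the second claim no thinning is needed. Let $q_t$ be the $Q$-probability of $\{X_t\ge x\}$, so that $H_x(A_t)=p_t-e^xq_t\ge0$. Applying (5) to $e^xq$ gives
$$g(p)-e^{(1-\eta)x}g(q)\ge g(p)-g(e^xq)\ge(1-\eta)\sum_t(p_t-e^xq_t).\qquad∎$$

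### C. The transfer inequality

Let the *benchmark* $\mathcal B$ be either all products of members or, for a common family, all $E$-fold repetitions. Write $\delta_{\mathcal B}(\varepsilon)$ and $\Pi(u)$ for the suprema of $H_\varepsilon$ and $\pi_u$ over $\mathcal B$. Let $\tau(v)$ be the supremum of $\mathbb P(S>v)$ over adaptive analysts that may also skip epochs. A skipped epoch has loss zero.

**Lemma 5.** *Let $c,C\ge1$ and $0<\eta\le1/2$. Suppose that $\tau(cu)\le C\,\Pi(u)$ for all $u>0$. With $c'=c/(1-\eta)^2$, every $\varepsilon\ge0$ satisfies*
$$\delta_{\rm ad}(c'\varepsilon)\le13\,c'C\eta^{-2}\,\delta_{\mathcal B}(\varepsilon).$$

*Proof.* Fix any $\delta>\delta_{\mathcal B}(\varepsilon)$ and put $\kappa=\eta^2/(8C)$. Suppose first that $\delta\le\kappa\min\{\varepsilon,1\}$. Set $u=\varepsilon/(1-\eta)$ and $v=c'\varepsilon$. By (4),

$$\tau(v)\le C\,\Pi(u)\le\rho:=\frac{2C\delta}{\eta\min\{\varepsilon,1\}}\le\frac\eta4 .$$

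If $\varepsilon\ge1$, this gives $\delta_{\rm ad}(v)\le\tau(v)\le2C\delta/\eta$.

Let $\varepsilon<1$. Since $(1-\eta)v\ge u$ and $\Pi(u)\le\eta/4$, Lemma 4 forces $\sum_t\mathbb P(X_t\ge v)\le\eta$ for every benchmark product. The second claim of that lemma then gives
$$\sum_t\sup_{A\in\mathcal F_t}H_v(A)\le2\delta .$$
For an adaptive analyst put $S'=\sum_t\min\{X_t,v\}$. Subadditivity of $1-e^{-y}$ on $[0,\infty]$ yields

$$(1-e^{v-S})_+\le(S'-v)_++\sum_t(1-e^{v-X_t})_+ .$$

The last sum has expectation at most $2\delta$.

Divide the run into stretches, ending a stretch as soon as its truncated losses total more than $v$. A completed stretch totals at most $2v$, and the unfinished one at most $v$. Given the past, a stretch is completed with probability at most $\tau(v)\le\rho$, because an analyst may skip all epochs outside it. Thus $\mathbb E(S'-v)_+\le2v\sum_{j\ge1}\rho^j\le4v\rho$. In both ranges of $\varepsilon$ we obtain

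$$\delta_{\rm ad}(c'\varepsilon)\le9c'C\delta/\eta.\tag{6}$$

Finally suppose that $\delta>\kappa\min\{\varepsilon,1\}$. If $\delta\ge\kappa$, use $\delta_{\rm ad}\le1\le\delta/\kappa$. Otherwise $\varepsilon<\varepsilon_1:=\delta/\kappa<1$, and (6) applies at $\varepsilon_1$. The Lipschitz property gives $\delta_{\rm ad}(c'\varepsilon)\le c'\varepsilon_1+9c'C\delta/\eta\le13c'C\delta/\eta^2$. ∎

## V. A RANDOM SCHEDULE THAT REPLACES FEEDBACK

An analyst reaches loss $v$ through a bounded number of large losses and an accumulation of small ones. A nonadaptive schedule can reserve a small random share of the epochs for each large loss, which costs a constant factor in probability. In the remaining epochs it can match the analyst's Chernoff bound for the small losses.

**Proposition 6.** *Let the families be convex, let $J\ge20$ be an integer and put $\eta=1/J$. For either benchmark and every $v>0$,*
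$$\tau(v)\le J^{10J^2}\,\Pi((1-10\eta)v).$$

Subsections A–D prove the proposition.

### A. Two reductions

We first restrict the analyst to finite subfamilies $\mathcal F'_t\subseteq\mathcal F_t$. Fix $0<\zeta\le\eta v$ and $L>0$ with $Ee^{-L}\le\zeta$. Cap each loss at $v+EL$, send values below $-L$ to $-\infty$, and round the others down to multiples of $\zeta/E$. Outside an event of probability at most $\zeta$, the inequality $S>v$ implies that the rounded sum exceeds $v-\zeta$.

The rounded laws lie in a finite-dimensional simplex. Finitely many members therefore approximate all of them within total variation $\zeta/E$. By backward induction, restricting to those members lowers the optimal probability of the rounded event by at most $\zeta$. Rounding never increases a loss, so the restricted tail $\tau'$ satisfies $\tau(v)\le\tau'(v-\zeta)+2\zeta$. Since $\zeta$ is arbitrarily small, it suffices to prove, for all finite subfamilies and all $v>0$, that

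$$\tau'(v)\le J^{10J^2}\,\Pi((1-9\eta)v).\tag{7}$$

For a common family we use one subfamily, and make every later choice identically in all epochs.

Put $N=J^2$, $h=v/N$ and $p_t(x)=\max_{A\in\mathcal F'_t}\mathbb P(X\ge x)$. If $\sum_tp_t(h)\ge2N$, a greedy split gives $N$ disjoint groups of epochs, each with sum at least one. Lemma 4 and (4) then give $\Pi((1-\eta)v)\ge(\eta/2)^N$, which implies (7). We may thus assume

$$\sum_tp_t(h)<2N.\tag{8}$$

### B. Tilting the small losses

Every pair has a postprocessing whose loss $X^h$ satisfies $\min\{X,h\}\le X^h\le h$. If $X\le h$ almost surely, take the pair itself. Otherwise send $\{X>h\}$ to a single atom, and send each other outcome there with an independent probability $\theta$. The atom's likelihood ratio exceeds $e^h$ at $\theta=0$ and equals one at $\theta=1$. Choose $\theta$ to make it $e^h$. The unmerged outcomes keep their losses.

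For $\lambda\ge0$ define
$$\Lambda_t(\lambda)=\max_{A\in\mathcal F'_t}\log\mathbb Ee^{\lambda X^h}.$$
This convex function vanishes at zero. Its slopes lie in $[0,h]$, because $X^h$ is itself a loss and so has nonnegative mean. Put $y_\infty=\sum_t\Lambda_t'(\infty)$, and call $y$ *admissible* if $y=0$ or $0<y<y_\infty$. For a vector $m$ and a set $G$ of epochs, write $m(G)=\sum_{t\in G}m_t$.

**Lemma 7.** *For each admissible $y$ there are $\lambda\ge1/h$, numbers $m_t\in[0,h]$ and $d_t\in[0,\lambda m_t]$, and postprocessings $R_t$ of members of $\mathcal F_t$, with the following properties.*

*(a) The $m_t$ sum to $y$. Each is nondecreasing in $y$ and at most $\Lambda'_t(\infty)$.*

*(b) If $\lambda>1/h$, then $y>0$ and $\Lambda_t(\lambda)=\lambda m_t-d_t$.*

*(c) If $m(G)\le v$, then $\bigotimes_{t\in G}R_t$ has power at least $\frac12e^{-d(G)-2\lambda\eta v}$ at level $(m(G)-2\eta v)_+$.*

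*Proof.* Let $\lambda$ be the least number in $[1/h,\infty)$ with $\sum_t\Lambda'_t(\lambda+)\ge y$. Put $l_t=\Lambda'_t(\lambda-)$ if $\lambda>1/h$, and $l_t=0$ otherwise. Set
$$m_t=(1-\alpha)l_t+\alpha\Lambda'_t(\lambda+),$$
with one $\alpha\in[0,1]$ chosen to make the sum $y$. Convexity gives (a).

Each one-sided derivative of $\Lambda_t$ is the mean, under the tilt by $e^{\lambda X^h}$, of a capped member that attains $\Lambda_t(\lambda)$. If $\lambda>1/h$, let $R_t$ be the labeled mixture of these two capped members with weights $1-\alpha$ and $\alpha$. If $\lambda=1/h$, mix the member for the right derivative with a pair of equal laws. By continuity, some weight makes the tilted mean $m_t$.

In both cases the loss $Y_t\le h$ of $R_t$ has tilted mean $m_t$. Put $d_t=\lambda m_t-\log\mathbb Ee^{\lambda Y_t}$. This is the relative entropy of the tilt, so it is nonnegative. It is at most $\lambda m_t$ because $\mathbb EY_t\ge0$. Property (b) follows from the construction.

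For $x\le h$, the bound $x/(1-e^{-\lambda x})\le x_++1/\lambda$ gives
$$x^2e^{\lambda x}\le2h\,x(e^{\lambda x}-1).$$
Together with $\mathbb EY_t\ge0$, this bounds the tilted second moment of $Y_t$ by $2hm_t$. The tilted variance of $\sum_{t\in G}Y_t$ is thus at most $2hv=2\eta^2v^2$. By Chebyshev's inequality, the sum lies within $2\eta v$ of $m(G)$ with tilted probability at least $1/2$. On that event, the original law has density at least $e^{-d(G)-2\lambda\eta v}$ relative to the tilted law. Now (4) and $\pi_0=1$ give (c). ∎

### C. Covering the adaptive event

A *pattern* is a sequence $x=(x_1,\dots,x_r)$, with $0\le r\le N$, of multiples of $\eta h$ in $[h,v]$. There are at most $(J^3+1)^N$ patterns. Put $s=(1-\eta)v-\sum_ix_i$. For a tuple $\mathbf t=(t_1,\dots,t_r)$ of distinct epochs, let $\Gamma(x,\mathbf t)$ be the event that $X_{t_i}\ge x_i$ for all $i$ and, in the case $s>2\eta v$, also
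$$\sum_{t\notin\mathbf t}\min\{X_t,h\}\ge s.$$

These events cover $\{S>v\}$. If the losses above $h$ total at least $v$, select them in order until their total reaches $v$. At most $N$ are selected. Capping them at $v$ and rounding down gives a pattern with $s\le0$. If they total less than $v$, select all of them. Rounding loses at most $\eta v$, so the other losses total at least $s$.

Write $p(\mathbf t)=\prod_ip_{t_i}(x_i)$. Conditioning on one epoch at a time gives $\mathbb P(\Gamma)\le p(\mathbf t)$. For $s>2\eta v$ and any $\lambda\ge0$, it also gives

$$\mathbb P(\Gamma)\le p(\mathbf t)\exp\Big(-\lambda s+\sum_{t\notin\mathbf t}\Lambda_t(\lambda)\Big).\tag{9}$$

We claim that each event of positive probability can be assigned an admissible $y\in\{0,\eta v,2\eta v,\dots,2v\}$ whose quantities from Lemma 7 satisfy

$$s-3\eta v\le m(\mathbf t^c)\le v,\qquad \mathbb P(\Gamma)\le e^N p(\mathbf t)\,e^{-d(\mathbf t^c)-2\lambda\eta v}.\tag{10}$$

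If $s\le2\eta v$, take $y=0$. Then $m=d=0$ and $2\lambda\eta v\le N$.

Otherwise take the largest admissible multiple $y$ of $\eta v$ with $m(\mathbf t^c)\le s-2\eta v$. Since $m(\mathbf t)\le Nh=v$, we have $y\le2v$. If $y+\eta v\ge y_\infty$, then (a) bounds every slope of $\sum_{t\notin\mathbf t}\Lambda_t$ by $s-\eta v$. Letting $\lambda\to\infty$ in (9) would give $\mathbb P(\Gamma)=0$. Hence $y+\eta v$ is admissible, and maximality together with (a) gives $m(\mathbf t^c)>s-3\eta v$.

When $\lambda>1/h$, the second part of (10) follows from (9) and (b). When $\lambda=1/h$, it follows from $\mathbb P(\Gamma)\le p(\mathbf t)$ and $d(\mathbf t^c)+2\lambda\eta v\le\lambda s\le N$. This proves the claim.

### D. Random labels

Fix $x$ and $y$, and let $\mathcal T$ be the set of tuples assigned to $y$. Put
$$W=\sum_{\mathbf t\in\mathcal T}p(\mathbf t)\,e^{-d(\mathbf t^c)-2\lambda\eta v}.$$
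The number of tuples grows with $E$, so one schedule must recover the whole sum.

Give each epoch an independent label. Each label $i\in\{1,\dots,r\}$ has probability $\eta/N$, and label 0 has the remaining probability. Let $G_i$ be the set of epochs with label $i$. Use $R_t$ on $G_0$. On $G_i$ with $i\ge1$, use a member attaining $p_t(x_i)$. By convexity of the families, this labeled experiment is a postprocessing of a benchmark product.

Put $Z_i=\sum_{t\in G_i}p_t(x_i)$. By (8) and Lemma 4, group $G_i$ has power at least $\eta Z_i/(4N)$ at level $(1-\eta)x_i$. Call a labeling *good* if $s-5\eta v\le m(G_0)\le v$. For a good labeling, the levels of all groups, including that of Lemma 7(c), add up to at least
$$(1-\eta)\sum_ix_i+(s-7\eta v)_+\ge(1-9\eta)v .$$
The power at level $(1-9\eta)v$ is therefore at least

$$\frac12\Big(\frac\eta{4N}\Big)^r e^{-d(G_0)-2\lambda\eta v}\prod_{i=1}^rZ_i.\tag{11}$$

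Expand the product and keep the tuples in $\mathcal T$. A tuple contributes $p(\mathbf t)$ when $t_i\in G_i$ for all $i$, which has probability $(\eta/N)^r$. On that event $G_0\subseteq\mathbf t^c$, so $d(G_0)\le d(\mathbf t^c)$. The conditional mean of $m(\mathbf t^c)-m(G_0)$ is at most $\eta v$. By Markov's inequality and (10), the labeling is then good with conditional probability at least $1/2$. Averaging (11) over the good labelings gives

$$\Pi((1-9\eta)v)\ge\tfrac14(4J^6)^{-N}W .$$

Now sum (10) over tuples, values of $y$ and patterns:
$$\tau'(v)\le4(2J+1)\big(4eJ^6(J^3+1)\big)^N\,\Pi((1-9\eta)v).$$
For $J\ge20$ the coefficient is at most $J^{10N}$. This proves (7) and Proposition 6. ∎

*Proof of the upper bounds in Theorem 1.* The divergence of a labeled mixture is the average of the component divergences. Closing the families under labeled mixtures thus leaves $\delta_{\rm fix}$ unchanged and cannot lower $\delta_{\rm ad}$. Apply Proposition 6 and Lemma 5 with $J=\lceil18/\gamma\rceil$. The epsilon factor is at most $1/(1-12\eta)\le1+\gamma$. For a common convex family, use the repetition benchmark. ∎

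### E. Why some slack is needed

*Proof of the lower bound in Theorem 1.* Let $n$ be a positive integer with $\gamma n<1$, let $a>0$, and let $z>0$ be small. The first family has one pair, on $\{0,\dots,n\}$, with $P(j)=z^j$ and $Q(j)=e^{-ja}z^j$ for $j\ge1$. The second family has binary pairs $B_1,\dots,B_n$, where $B_j$ has $P(1)=z^j$ and $Q(1)=e^{-ja}z^j$. Outcome 0 always has negative loss.

Put $\varepsilon=na$. A fixed choice $B_j$ exceeds this loss only if it outputs 1 and the first output is at least $n+1-j$. Thus $\delta_{\rm fix}(\varepsilon)\le z^{n+1}/(1-z)$. An analyst that answers output $j\ge1$ with $B_{n+1-j}$ obtains
$$\delta_{\rm ad}((1+\gamma)\varepsilon)\ge nz^{n+1}\big(1-e^{-(1-\gamma n)a}\big).$$
Letting $z\to0$ and $a\to\infty$ shows that the constant in (2) is at least $n$. ∎

## VI. ONE PAIR AND SYLVESTER'S SEQUENCE

A pair with a rare loss of size $\varepsilon/k$ needs $k+1$ such losses to exceed $\varepsilon$. Its repetition can therefore afford that loss with probability about $\delta^{1/(k+1)}$. Combining different pairs is a packing problem, in which an item of value $1/k$ has weight $1/(k+1)$ and the capacity is one. A steady drift adds one further unit of value at no weight.

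### A. What one repetition controls

**Lemma 8.** *Suppose that $u>0$ and $\pi_u(A^{\otimes E})\le\rho$, where $0<\rho<1/2$. Let $h>0$ and define $\lambda$ by $e^{\lambda(u+h)}=1/(2\rho)$. Then*
$$\big(\mathbb Ee^{\lambda\min\{X,h\}}\big)^E\le2e^{\lambda u}\le1/\rho .$$

*Proof.* Divide $E$ independent copies into stretches, ending a stretch when its truncated losses total at least $u$. At that moment the true loss of the stretch is also at least $u$. Completion of the first stretch is thus a valid test at level $u$, and has probability at most $\rho$. By independence, $j$ stretches are completed with probability at most $\rho^j$. With exactly $j$ completed stretches, the truncated sum is at most $u+j(u+h)$. Its exponential moment is therefore at most $\sum_{j\ge0}\rho^je^{\lambda u}(2\rho)^{-j}=2e^{\lambda u}$. ∎

### B. The packing bound

**Lemma 9.** *Let $k_1,\dots,k_r$ be positive integers with $\Omega=\sum_i1/(k_i+1)<1$. Then*
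$$\sum_{i\le r}\frac1{k_i}\le\sum_{i\le r}\frac1{a_i},\qquad \sum_{i\le r}\frac1{k_i}+2-\Omega\le c_\infty .$$

*Proof.* Sort the $k_i$ increasingly. If they differ from the $a_i$, let $j$ be the first index of difference. Since $1/(a_i+1)=1/a_i-1/a_{i+1}$, the weights from index $j$ onward total less than $1/a_j$. Hence $k_j\ge a_j+1$. If $j=r$, the first inequality follows. If $j<r$, it follows from
$$\sum_{i\ge j}\frac1{k_i}\le\frac{a_j+2}{a_j+1}\sum_{i\ge j}\frac1{k_i+1}<\frac1{a_j}+\frac1{a_{j+1}} .$$
For the second inequality, append as many copies of a large integer $k$ as keep the total weight below one. Apply the first inequality and let $k\to\infty$. ∎

*Proof of the upper bound in Theorem 2.* Use the repetition benchmark. Choose $0<\eta\le1/2$ with $(1-\eta)^{-4}\le1+\gamma$, and an integer $K$ with $(1+1/K)c_\infty\le c_K/(1-\eta)$. By Lemma 5, it suffices to bound $\tau(c_Eu/(1-\eta)^2)$ by a multiple of $\Pi(u)$ that depends only on $\eta$ and $K$. This is immediate if $\Pi(u)\ge(\eta/2)^K$. Otherwise fix any $\rho$ with $\Pi(u)<\rho<(\eta/2)^K$.

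Put $w=u/(1-\eta)$, $M=\min\{K,E\}$ and $h=w/M$. For $k\le M$, split a repetition into $k$ blocks of at least $E/(2k)$ epochs. Lemma 4 and (4) give
$$\rho\ge\Big(\tfrac12\min\Big\{\eta,\ \frac E{2k}\,\mathbb P(X\ge w/k)\Big\}\Big)^k .$$
Since $\rho^{1/k}<\eta/2$, every member satisfies $\mathbb P(X\ge w/k)\le4k\rho^{1/k}/E$.

Call a loss $x$ *large* if $x>h$. Give it weight $\omega(x)=1/k$, where $k$ is the least positive integer with $x>w/k$. Then every member satisfies

$$\mathbb E\big[\rho^{-\omega(X)};\,X>h\big]\le4K^2/E.\tag{12}$$

Along an adaptive run, let $\Omega$ be the total weight of the large losses and $F$ the sum of the other losses. Conditioning on one epoch at a time and using (12) gives $\mathbb E\rho^{-\Omega}\le e^{4K^2}$. With Lemma 8 for the other losses, the same argument gives
$$\mathbb E(2\rho)^{-\Omega-F/(u+h)}\le\big(\rho^{-1/E}+4K^2/E\big)^E\le e^{4K^2}/\rho .$$
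By Markov's inequality, outside an event of probability at most $5e^{4K^2}\rho$,
$$\Omega<1\qquad\text{and}\qquad F<(u+h)(2-\Omega).$$

On this event the large losses have weights $1/(k_i+1)$ and sizes at most $w/k_i$, for positive integers $k_1,\dots,k_r$. If $E\le K$, then $h=w/E$, and Lemma 9 gives
$$S\le w\Big(\sum_{i\le r}\frac1{a_i}+\frac{E-r}E\Big)\le c_Ew .$$
If $E>K$, its second inequality gives
$$S\le(w+h)\Big(\sum_i\frac1{k_i}+2-\Omega\Big)\le\Big(1+\frac1K\Big)c_\infty w\le\frac{c_Ew}{1-\eta}.$$
Thus $\tau(c_Eu/(1-\eta)^2)\le5e^{4K^2}\rho$. Let $\rho$ decrease to $\Pi(u)$. ∎

### C. A family that attains the factor

*Proof of the lower bound in Theorem 2.* Let $r$ be the number of indices with $a_i<E$, so that $r<E$. Let $z>0$ be small. For each $i\le r$, take the binary pair with
$$P(1)=z^{1/(a_i+1)},\qquad Q(1)=e^{-\varepsilon/a_i}P(1).$$
Add randomized response with losses $\pm\varepsilon/E$.

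Repeated randomized response never exceeds loss $\varepsilon$. The repetition of pair $i$ exceeds it only after at least $a_i+1$ ones. Hence $\delta_{\rm rep}(\varepsilon)\le2^Ez$.

Now use each pair $i$ once, and randomized response $E-r$ times. All losses are positive with probability at least $2^{-E}z^{1-1/a_{r+1}}$, and they then total $c_E\varepsilon$. Therefore
$$\delta_{\rm fix}(c\varepsilon)\ge\big(1-e^{-(c_E-c)\varepsilon}\big)\,2^{-E}z^{1-1/a_{r+1}} .$$
This exceeds any fixed multiple of $z$ as $z\to0$. ∎

### D. A bound with small constants

A larger epsilon factor brings the delta factor down to a usable size.

**Proposition 10.** *Let the epochs share one family. If $\varepsilon\ge1$, $0<\delta\le1/100$ and $\delta_{\rm rep}(\varepsilon)\le\delta$, then $\delta_{\rm ad}(4\varepsilon)\le20\delta$.*

*Proof.* Put $u=1.3\varepsilon$, $h=1.4\varepsilon$ and $\rho=3.9\delta$. By (4), $\Pi(u)\le\delta/(1-e^{-0.3})\le\rho$. Apply Lemma 4 with $\eta=1/14$. Since $\rho<\eta(1-\eta)$, every member has $E\,\mathbb P(X\ge h)\le14\rho/13$. By Lemma 8 and Markov's inequality, an adaptive sum of losses truncated at $h$ exceeds $2u+h=4\varepsilon$ with probability at most $2e^{-\lambda(u+h)}=4\rho$. The two contributions total $19.8\delta$. ∎

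## VII. LIMITATIONS

The constants in (2) and (3) are too large to narrow the numerical brackets of [1]. The best constant in (2) lies between $1/\gamma-1$ and $\exp(O(\gamma^{-2}\log(1/\gamma)))$, and we do not know whether it is polynomial in $1/\gamma$.

Corollary 3 removes feedback between epochs only. It neither identifies the best one-epoch program nor claims that (1) is close to it. The optimality examples are abstract finite pairs and are not claimed to arise from Gaussian noise.

The families must be fixed in advance, and each conditional epoch pair must belong to its family. Privacy filters need a separate analysis, as do mechanisms with hidden state across epochs, such as a reused permutation. The proofs have not been machine-checked.

## REFERENCES

[1] Manuscript on a certified accountant for multi-epoch shuffled training with Gaussian noise, supplied without title or author names.

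[2] L. Chua, B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sinha, and C. Zhang, "How private are DP-SGD implementations?" ICML, 2024.

[3] L. Chua et al., "Scalable DP-SGD: Shuffling vs. Poisson subsampling," NeurIPS, 2024, arXiv:2411.04205.

[4] P. Kairouz, S. Oh, and P. Viswanath, "The composition theorem for differential privacy," ICML, 2015.

[5] Y. Zhu, J. Dong, and Y.-X. Wang, "Optimal accounting of differential privacy via characteristic function," AISTATS, 2022.

[6] C. J. Lebeda, M. Regehr, G. Kamath, and T. Steinke, "Avoiding pitfalls for privacy accounting of subsampled mechanisms under composition," arXiv:2405.20769.

[7] J. Dong, D. Durfee, and R. Rogers, "Optimal differential privacy composition for exponential mechanisms and the cost of adaptivity," arXiv:1909.13830.

[8] M. Regehr, B. Hu, E. Leeman, P. Manurangsi, P. Tholoniat, and M. Lécuyer, "Privacy filters are captured by residues: A characterization of free natural filters and the cost of adaptivity," arXiv:2602.15815.

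[9] L. Tran, A. Koskela, O. Räisä, and A. Honkela, "f-Differential privacy filters: Validity and approximate solutions," arXiv:2602.06756.

[10] M. Hayashi, "Discrimination of two channels by adaptive methods and its application to quantum system," *IEEE Trans. Inf. Theory*, 2009.

[11] H. Kazemi, A. Pensia, and V. Jog, "The sample complexity of distributed simple binary hypothesis testing under information constraints," COLT, 2025.

[12] P. Hitczenko, "On a domination of sums of random variables by sums of conditionally independent ones," *Ann. Probab.*, 1994.

[13] J. Hoffmann-Jørgensen, "Sums of independent Banach space valued random variables," *Studia Math.*, 1974.

[14] D. Kh. Fuk and S. V. Nagaev, "Probability inequalities for sums of independent random variables," *Theory Probab. Appl.*, 1971.

[15] C. C. Lee and D. T. Lee, "A simple on-line bin-packing algorithm," *J. ACM*, 1985.

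[16] R. Kohli and R. Krishnamurti, "A total-value greedy heuristic for the integer knapsack problem," *Oper. Res. Lett.*, 1992.

## APPENDIX: ONE ANALYST THAT GAINS AT EVERY THRESHOLD

The switch in [1, App. B] helps at low thresholds and can hurt at high ones, so it is tuned there to the tested $\varepsilon$. With two epochs, the harm can be offset by switches on histories that carry more evidence.

**Proposition 11.** *For $T\ge2$, $E\ge2$ and $\sigma>0$, one scalar analyst for reshuffled training has both ordered divergences strictly above those of $(P_T^{\otimes E},Q_T^{\otimes E})$ at every real $\varepsilon$.*

*Proof.* The identity $H_\varepsilon(Q,P)=1-e^\varepsilon+e^\varepsilon H_{-\varepsilon}(P,Q)$ reduces the claim to the forward direction. Appending independent copies of (1) averages the divergence over shifted thresholds, so we may take $E=2$.

Give the common items value $-1$ and the differing item value $+1$. For the releases $Y_t$ of an epoch, put $\xi_t=\exp((Y_t+b-3/2)/\sigma^2)$ and $\beta=e^{1/\sigma^2}$. The first epoch has likelihood ratio $\ell=\sum_t\xi_t^2/\sum_t\xi_t$. In the second epoch put $U=\beta\sum_{t<T}\xi_t^2$ and $V=\beta\sum_{t<T}\xi_t$. The analyst changes the differing item's last value to $-1$ on
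$$\mathcal S=\{1\le\ell\le U/V,\ \ \ell U/V\ge K_0\},$$
where $K_0$ is a large constant.

Let $f_-,f_0,f_+$ be the normal densities with variance $\sigma^2$ and means $-1,0,1$. Put $k=e^\varepsilon/\ell$ and $r=U-kV$. Integrating over the last release shows that the switch changes $H_\varepsilon$ by $T^{-1}\mathbb E[\mathbf 1_{\mathcal S}\Delta]$, where
$$\Delta=\int\big((r+1)f_--kf_0\big)_+-\int\big(rf_-+f_+-kf_0\big)_+ .$$
In this expectation the first epoch has law $P_T$, and the translated second prefix consists of independent $N(0,\sigma^2)$ variables.

We use three bounds on $\Delta$.

1. If $r>0$, then $\Delta>0$. This is the reflection inequality of [1, App. B]. If $r=0$, then $\Delta=0$ by symmetry.
2. If $r<0$, then $\Delta\ge-\int(f_+-kf_0)_+$.
3. If $k\le r\le k+1$ and $k$ is large, then $\Delta$ is at least a positive constant.

For the third bound, let $\Gamma$ be the set on which $rf_-+f_+>kf_0$. Then $\Delta\ge\int_\Gamma(f_--f_+)$. The set $\Gamma$ contains $(-\infty,-1/2)$, and $f_->f_+$ on the negative axis. On the positive axis $f_-\le e^{-1/(2\sigma^2)}f_0$, so that part of $\Gamma$ recedes to infinity as $k$ grows.

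Suppose that $e^\varepsilon>K_0$. The implied constants below depend only on $T$ and $\sigma$.

Negative contributions require $1\le\ell\le U/V<k$, so $j=\lfloor\log\ell\rfloor$ lies in $[0,\varepsilon/2]$. Each of $\ell$ and $U/V$ is at most the largest $\xi_t$ in its sum. Each therefore reaches $e^j$ with probability at most $\exp(-\sigma^2j^2/2+O(\varepsilon))$. The second bound gives $-\Delta\le\exp(-\sigma^2(\varepsilon-j)^2/2+O(\varepsilon))$. Since $2j^2+(\varepsilon-j)^2\ge2\varepsilon^2/3$, the negative contributions total at most
$$\exp(-\sigma^2\varepsilon^2/3+O(\varepsilon)).$$

For a positive contribution, require $\xi_t\le1$ for $t\ge2$, both in the first epoch and in the second prefix. In the first epoch also require $e^{\varepsilon/2}/2\le\xi_1\le e^{\varepsilon/2}$. For large $\varepsilon$ this gives $1\le\ell\le e^{\varepsilon/2}\le k\le4e^{\varepsilon/2}$.

As the second epoch's $\xi_1$ moves from $k$ to $2k$, the value $r$ increases from at most zero to more than $k+1$, with slope at most $3\beta k$. Hence $k\le r\le k+1$ on an interval of length at least $1/(3\beta k)$. These histories lie in $\mathcal S$ because $U/V>k$. The requirements in each epoch have probability at least $\exp(-\sigma^2\varepsilon^2/8-O(\varepsilon))$. By the third bound, they contribute at least
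$$\exp(-\sigma^2\varepsilon^2/4-O(\varepsilon)).$$

For large $K_0$, the positive contribution wins whenever $e^\varepsilon>K_0$. If $e^\varepsilon\le K_0$, then $r\ge0$ throughout $\mathcal S$, and $r>0$ on the part where $\ell U/V>K_0$. That part has positive probability by the construction above, so the first bound completes the proof. ∎
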